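# The Unit-Step Gauss-Newton Method for Symmetric Low-Rank Products: Global Optimality and Iteration Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parameter-free Gauss-Newton iteration of Liu, Wen and Zhang for approximating a positive definite matrix $A\in\mathbb R^{n\times n}$ by $XX^{\rm T}$, where $X\in\mathbb R^{n\times k}$. Their theory covers this iteration only in a neighborhood of the solution set, of unknown size. Our main result is global and quantitative. Suppose that the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ lie in $[1/\kappa,\kappa]$, that $\lambda_{k+1}\le(1-\gamma)\lambda_k$, and that the starting point has independent $\mathcal N(0,1/n)$ entries. Then, with probability at least $1-\delta$, the error at every iteration $t$ is at most $C\big(\sum_{l>k}(\lambda_l/\lambda_k)^{2t}\big)^{1/2}$, as for subspace iteration. The constant $C$ is not explicit, but depends only on $k,\kappa,\gamma$ and $\delta$. We also prove, without an eigengap, that almost every starting point leads to a global minimizer. When $\lambda_k>\lambda_{k+1}$, we give an explicit convergence region and a fully explicit iteration bound inside it.

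**Key words.** Eigenvalue decomposition, low-rank approximation, Gauss-Newton methods, random initialization, iteration complexity

**AMS subject classification.** 15A18, 65F15, 65K05, 90C26

## 1. Introduction

Dominant eigenspaces are needed in principal component analysis and in the inner loops of many matrix optimization algorithms. Block methods suit these tasks because they can be warm-started and run well in parallel. The classical one, subspace iteration, is linear up to normalization, so its behavior from a random start is well understood [6]. Methods derived from unconstrained optimization avoid orthogonalization, but they are nonlinear and their objectives have saddle points. A theorem saying that saddle points are almost surely avoided [9, 12] gives no iteration count, and escape can in general take exponentially long [4].

### 1.1. The SLRP model

For $A\succ0$ and $k<n$, the symmetric low-rank product (SLRP) model is
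$$\min_{X\in\mathbb R^{n\times k}} f(X)=\tfrac12\|XX^{\rm T}-A\|_{\rm F}^2 .$$
The practical Gauss-Newton (GN) method of Liu, Wen and Zhang [11, Algorithm 2] is $X_{t+1}=F(X_t)$, where
$$F(X)=\tfrac12X+\big(I-\tfrac12P\big)AY,\qquad Y=X(X^{\rm T}X)^{-1},\qquad P=XY^{\rm T}.\tag{1}$$
Theorem 4.1 of [11] proves $\nabla f(X_t)\to0$ for a variant with a step size rule and a rank correction. For (1) itself, Theorem 4.2 there gives a convergence region of unspecified size. Theorem 4.3 gives the asymptotic rate $\lambda_{k+1}/\lambda_k$ if the iterates approach the minimum and $\lambda_k>\lambda_{k+1}$. Section 5.5 of [11] reports that random starts always seem to reach a global minimizer, and leaves open how to prove and quantify this.

Zhou, Liu and Xu [14] analyze a stochastic version of (1) in the limit of small steps. They show that the limiting flow increases the Rayleigh trace and approaches stationarity. Other results concern gradient methods. Jedra and Shah [7] prove global linear convergence of a scaled gradient method that computes one vector at a time, with deflation and with constants depending on the start. For $k<\operatorname{rank}A$, Li et al. [10] prove that scaled gradient descent attains a weakened form of optimality. Chen et al. [2] obtain fast convergence of gradient descent from large random starts under an additional assumption on saddle escape. We know of no iteration count for (1) from a random start.

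### 1.2. Contributions

We analyze (1) without modifying it.

- **Gaussian starts (Theorem 3.2).** For a fixed block size, spectral interval, relative gap and failure probability, (1) obeys the error bound of subspace iteration up to a constant independent of $n$. Accuracy $\epsilon$ is therefore reached in
$$\frac{\frac12\log n+\log(1/\epsilon)+O(1)}{\log(\lambda_k/\lambda_{k+1})}$$
iterations. No gaps among $\lambda_1,\dots,\lambda_k$ are required, and the coefficient $\frac12$ cannot be lowered.
- **Arbitrary starts (Theorem 3.1).** For every $A\succ0$, the whole sequence converges from every full-rank start. For almost every start the limit is a global minimizer.
- **An explicit region (Theorem 3.3).** If $\lambda_k>\lambda_{k+1}$, we describe the basin of the minimizers through an explicit region containing $\{X:\|A-XX^{\rm T}\|<\lambda_k\}$. The iteration bound there does not involve $n$ or the condition number.

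The main idea is that a step of (1) is a step of subspace iteration for a perturbed matrix, and that the perturbations are summable. They need not be small, so we compare the iterates with an auxiliary sequence whose columns evolve separately. Auxiliary sequences and random signs were used for phase retrieval by Chen, Chi, Fan and Ma [3].

### 1.3. Organization and notation

Section 2 derives identities for one step. Section 3 states and proves the theorems, and Section 4 concludes.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $M^\dagger$ for the pseudoinverse. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n>0$. If $\lambda_k>\lambda_{k+1}$, then $A_k$ is the best rank-$k$ approximation of $A$. A scalar added to a matrix means a multiple of $I$. The *orbit* of $X_0$ is the sequence generated by (1). The constant $C$ may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

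## 2. Properties of the Gauss-Newton Step

We will apply $F$ to blocks of several widths, so let $X\in\mathbb R^{n\times r}$ have full rank, with $1\le r<n$. Put
$$Z=XX^{\rm T},\quad P_\perp=I-P,\quad S=F(X)-X,\quad D=\tfrac12(Z-PAP),\quad W=P_\perp AP-D .$$
Write $X=QR$ with $[Q,Q_\perp]$ orthogonal, and define
$$H=Q^{\rm T}AQ,\quad B=Q_\perp^{\rm T}AQ,\quad N=Q_\perp^{\rm T}AQ_\perp,\quad M=RR^{\rm T},$$
$$\Delta=M-H,\quad E=\tfrac12(M+H),\quad K=BE^{-1}.$$
Thus $D=\frac12Q\Delta Q^{\rm T}$. Let $\nu_1\ge\dots\ge\nu_{n-r}$ be the eigenvalues of $N$. A subscript $+$ or $t$ refers to $X_+=F(X)$ or to $X_t$.

**Proposition 2.1.** *The following hold.*

(a) $X_+=(A+D)Y=(QE+Q_\perp B)R^{-\rm T}$, $\;SX^{\rm T}=W$, *and*
$$\|S\|^2=\lambda_{\max}\big(M^{-1/2}(\tfrac14\Delta^2+B^{\rm T}B)M^{-1/2}\big).$$

(b) $A-Z_+=P_\perp AP_\perp-SS^{\rm T}$.

(c) $EM^{-1}E=Q^{\rm T}Z_+Q=H+Q^{\rm T}SS^{\rm T}Q$. *In particular,* $\sigma_{\min}(X_+)^2\ge\lambda_n$.

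(d) *The eigenvalues of $N_+$ are those of the pencil $(N-KMK^{\rm T},\,I+KK^{\rm T})$. Hence*
$$\nu_j^+\le\lambda_j\big(N-B(Q^{\rm T}Z_+Q)^{-1}B^{\rm T}\big)\le\nu_j .$$

*Proof.* Since $DY=\frac12(X-PAY)$, we have $X_+=(A+D)Y$ and $S=WY$. Substituting $Y=QR^{-\rm T}$ gives (a). Expanding $Z_+=Z+W+W^{\rm T}+SS^{\rm T}$ gives (b), and (c) follows from (a) and (b).

The columns of $U=Q_\perp-QK^{\rm T}$ span the orthogonal complement of the range of $X_+$. Since $B=KE$,
$$U^{\rm T}U=I+KK^{\rm T},\qquad U^{\rm T}AU=N-K(2E-H)K^{\rm T}=N-KMK^{\rm T}\succ0 .$$
The min-max principle and (c) now give (d). □

Compressing (b) to the range of $X_+$ yields
$$2D_+=P_+SS^{\rm T}P_+-(P_\perp P_+)^{\rm T}A(P_\perp P_+).\tag{2}$$
By (a),
$$Z_+=(A+D)Z^\dagger(A+D),\quad SS^{\rm T}=WZ^\dagger W^{\rm T},\quad P_\perp P_+=P_\perp WZ^\dagger(A+D)Z_+^\dagger .\tag{3}$$
So $D_+$ is a function of $Z$, and each term of (2) contains two factors $W$.

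**Lemma 2.2.** *Let the eigenvalues of $A$ lie in $[1/\kappa,\kappa]$ and the singular values of $X_0\in\mathbb R^{n\times r}$ in $[1/\Gamma,\Gamma]$. There is $C=C(r,\kappa,\Gamma)$ such that the singular values of every $X_t$ lie in $[1/C,C]$, and*
$$\operatorname{tr}H_{t+1}-\operatorname{tr}H_t\ge\|B_t\|_{\rm F}^2/C,\qquad \|D_{t+1}\|\le C(\|D_t\|+\|B_t\|)^2,$$
$$\sum_t\|S_t\|^2+\sum_t\|D_t\|\le C .$$

*Proof.* The singular value bounds follow from Proposition 2.1(c) and $\|X_+\|\le\frac12\|X\|+\kappa/\sigma_{\min}(X)$. As $\operatorname{tr}H+\operatorname{tr}N=\operatorname{tr}A$, part (d) gives the trace inequality. Hence $\sum_t\|B_t\|_{\rm F}^2\le C$. Equations (2) and (3) give the bound on $D_{t+1}$.

Since $\|P_\perp W\|=\|B\|$, they also give $-\ell\preceq\Delta_{t+1}\preceq u$, where $\ell=C\|B_t\|^2$ and $u=\max(\|S_t\|^2,\ell)\le C$. Using $\Delta\preceq M$, we get
$$\Delta_{t+1}^2\preceq(u-\ell)\Delta_{t+1}+u\ell\preceq uM_{t+1}+u\ell .$$
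Proposition 2.1(a) then yields
$$\|S_{t+1}\|^2\le\tfrac14\|S_t\|^2+C(\|B_t\|^2+\|B_{t+1}\|^2).$$
Summing bounds $\sum_t\|S_t\|^2$. Finally, $2\|D_{t+1}\|\le u$. □

## 3. Convergence Analysis

We state the three theorems first. Theorem 3.1 is qualitative and needs no eigengap.

**Theorem 3.1.** *Let $A\succ0$. The orbit of every full-rank $X_0\in\mathbb R^{n\times k}$ converges to a full-rank stationary point of $f$. For Lebesgue-almost every $X_0$, the limit is a global minimizer.*

Theorem 3.2 is our main result. Define
$$\psi_t=\Big(\sum_{l>k}(\lambda_l/\lambda_k)^{2t}\Big)^{1/2}\le\sqrt n\,(\lambda_{k+1}/\lambda_k)^t .$$

**Theorem 3.2.** *Given $k\ge1$, $\kappa>1$ and $\gamma,\delta\in(0,1)$, there is $C=C(k,\kappa,\gamma,\delta)$ with the following property. Let $n>k$, let the eigenvalues of $A$ lie in $[1/\kappa,\kappa]$, and let $\lambda_{k+1}\le(1-\gamma)\lambda_k$. If $X_0\in\mathbb R^{n\times k}$ has independent $\mathcal N(0,1/n)$ entries, then with probability at least $1-\delta$,*
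$$\|X_tX_t^{\rm T}-A_k\|_{\rm F}\le C\psi_t\qquad\text{for all }t\ge0 .$$

For the last theorem, let $\Omega$ be the set of full-rank $X\in\mathbb R^{n\times k}$ with $\nu(X):=\|P_\perp AP_\perp\|<\lambda_k$.

**Theorem 3.3.** *Let $A\succ0$ and $\gamma=1-\lambda_{k+1}/\lambda_k>0$. An orbit converges to a global minimizer if and only if it meets $\Omega$. Moreover, let $\theta,\epsilon\in(0,1)$ and let $X_0\in\Omega$ satisfy $\nu(X_0)\le(1-\theta)\lambda_k$. Then $\sum_{j\le k}\lambda_j-\operatorname{tr}(P_tA)\le\epsilon\lambda_k$ whenever*
$$t\ge3+\log_2\max\Big\{1,\frac{\|X_1-X_0\|^2}{5\lambda_k}\Big\}+k\log_2\frac1\theta+\frac{12}\gamma\log\frac{3k}{\theta\gamma\epsilon}.$$

Theorem 3.1 is proved in Subsection 3.1. Subsection 3.2 develops two stability lemmas, from which Theorem 3.2 is derived in Subsection 3.3. Theorem 3.3 is proved in Subsection 3.4.

### 3.1. Convergence from almost every start

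*Proof of Theorem 3.1.* We use the Łojasiewicz argument, as in [1]. The function $\varphi=\operatorname{tr}(PA)$ is analytic on the compact Grassmann manifold, and the norm of its gradient is a constant multiple of $\|B\|_{\rm F}$. By Lemma 2.2, $\varphi_t$ increases to a limit $\varphi_\infty$. Put $e_t=\varphi_\infty-\varphi_t$.

The Łojasiewicz inequality provides $\eta\in(0,1)$ with $e_t^\eta\le C\|B_t\|_{\rm F}$ for large $t$. If $e_t=0$, then $B_t=0$. Otherwise concavity and Lemma 2.2 give
$$e_t^{1-\eta}-e_{t+1}^{1-\eta}\ge(1-\eta)e_t^{-\eta}(e_t-e_{t+1})\ge\|B_t\|_{\rm F}/C .$$
Thus $\sum_t\|B_t\|<\infty$, and $\sum_t\|S_t\|\le C\sum_t(\|B_t\|+\|D_t\|)<\infty$. So $X_t$ converges to a full-rank $X$ with $B=0$ and $\Delta=0$. Such an $X$ satisfies $AX=XX^{\rm T}X$ and is stationary.

Suppose that this $X$ is not a minimizer. Its range is then a non-dominant invariant subspace of $A$. So there are eigenpairs $(\lambda,u)$ of $A$ and $(m,v)$ of $X^{\rm T}X$ with $X^{\rm T}u=0$ and $\lambda>m$. Differentiating (1) gives $F'(X)[uv^{\rm T}]=(\lambda/m)uv^{\rm T}$, so $F'(X)$ has an eigenvalue larger than one.

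We now apply [12, Theorem 4]. It states that if a $C^1$ self-map of a manifold pulls null sets back to null sets, then the points whose orbits converge to an unstable fixed point form a null set. Here "unstable" means that the derivative has an eigenvalue of modulus larger than one.

The map $F$ is rational and preserves the open set of full-rank matrices. Since $F(X)-X/2$ is homogeneous of degree $-1$, we have $F'(sX)\to I/2$ as $s\to\infty$. Hence $\det F'$ is a nonzero rational function, and $F$ is a local diffeomorphism outside a null set. It therefore pulls null sets back to null sets. □

### 3.2. Stability of the iteration

In this subsection and the next, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ has spectrum in $[1/\kappa,\kappa]$. Taking $A$ diagonal loses no generality, because (1) and the Gaussian law are compatible with orthogonal changes of coordinates.

For $X\in\mathbb R^{n\times r}$, let $X^{\rm top}$ be its first $r$ rows, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Suppose that $V$ is a basis of the range of $X$ whose top block is a positive diagonal matrix $\mathcal E$. Put $J=V^\dagger DV$, so that $DV=VJ$. By Proposition 2.1(a), the range of $X_+$ is spanned by $AV+VJ$, whose top block is $\mathcal E(\Lambda+J)$. If $\Lambda+J$ is invertible, the basis of this range with a prescribed diagonal top block $\mathcal E_+$ has rows
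$$v_l^+=\lambda_lv_l\,\Psi_l(J)\,\Lambda^{-1}\mathcal E^{-1}\mathcal E_+,\qquad \Psi_l(J)=(I+J/\lambda_l)(I+\Lambda^{-1}J)^{-1},\qquad l>r.\tag{4}$$
Where $J$ and $(\Lambda+J)^{-1}$ are bounded, $\Psi_l$ is Lipschitz and $\|\Psi_l(J)\|\le1+C\|J\|$, uniformly in $l$.

The first lemma controls an orbit once it is close to the dominant subspace.

**Lemma 3.4.** *Under the hypotheses of Lemma 2.2, there are $\eta_0,C>0$, depending only on $r,\kappa,\Gamma$, with the following property. Suppose that the range of $X_T$ is spanned by $\binom{I}{\Theta_T}$ with $\|\Theta_T\|_{\rm F}\le\eta_0$. Then for all $t\ge T$ the range of $X_t$ is spanned by a matrix $\binom{I}{\Theta_t}$ whose rows satisfy*
$$\|v_l(t)\|\le C(\lambda_l/\lambda_r)^{t-T}\|v_l(T)\|,\qquad l>r .$$

*Proof.* For $V=\binom{I}{\Theta}$ we have
$$V^{\rm T}(A+D)V=\tfrac12V^{\rm T}(A+Z)V\succeq1/(2\kappa).$$
For $\|\Theta\|\le1$, this matrix differs from $\Lambda+J$ by at most $C\|\Theta\|$. Hence $\|(\Lambda+J)^{-1}\|\le4\kappa$ as long as $\|\Theta\|_{\rm F}$ is below some constant $\eta_1$. In that case (4) gives
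$$\|v_l(t+1)\|\le(1+C\|D_t\|)(\lambda_l/\lambda_r)\|v_l(t)\|.$$
By Lemma 2.2, all products of the factors $1+C\|D_t\|$ are at most some $C_1$. Induction with $\eta_0=\eta_1/C_1$ completes the proof. □

Before that stage, we measure each row against the size it would have under subspace iteration. Define
$$\beta(t)=\Big(\sum_{l>k}\lambda_l^{2t}\Big)^{1/2},\qquad \beta_j(t)=\max\{\lambda_j^t,\beta(t)\}\quad(j\le k).$$
Let $g_l=1$ for $l\le k$. For $l>k$, let $g_l>0$ be numbers with $\sum_{l>k}g_l^2\lambda_l^{2t}\le\Gamma\beta(t)^2$ for all $t$. For width $r\le k$, put
$$w_l(t)=\frac{g_l\lambda_l^t}{\beta_{\min(l,r)}(t)},\qquad \|X\|_t=\max_l\frac{\|X_{l,:}\|}{w_l(t)},\qquad \mathcal E_t=\operatorname{diag}(w_1(t),\dots,w_r(t)).$$
Then $\|X\|_{\rm F}\le\sqrt{k+\Gamma}\,\|X\|_t$ and $w_l(t+1)\asymp w_l(t)$. For $j\le r$, the ratio
$$\beta_j(t)/\beta_r(t)=\max\big\{1,\min\{\lambda_j^t/\beta(t),(\lambda_j/\lambda_r)^t\}\big\}$$
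is nondecreasing in $t$. Therefore
$$\lambda_l\,\|\Lambda^{-1}\mathcal E_t^{-1}\mathcal E_{t+1}\|=\lambda_l\,\frac{\beta_r(t)}{\beta_r(t+1)}=\frac{w_l(t+1)}{w_l(t)},\qquad l>r.\tag{5}$$
We call $X$ *$\Gamma$-regular at time $t$* if
$$\|X\|_t\le\Gamma,\qquad\sigma_{\min}(X)\ge1/\Gamma,\qquad\sigma_{\min}(\mathcal E_t^{-1}X^{\rm top})\ge1/\Gamma .$$

The second lemma transfers regularity from an approximate orbit to the true one.

**Lemma 3.5.** *Let $\rho\in(0,1)$. There are $\zeta_0,\Gamma'>0$, depending only on $k,\kappa,\Gamma,\rho$, with the following property. Let $\bar X_t$ be $\Gamma$-regular at time $t$ for $0\le t\le T$, and suppose that for some $\zeta\le\zeta_0$,*
$$\|F(\bar X_t)-\bar X_{t+1}\|_{t+1}\le\zeta_t:=\zeta\rho^{T-t}\qquad(t<T).$$
*Then the orbit of $X_0=\bar X_0$ is $\Gamma'$-regular at every time $t\le T$.*

*Proof.* Bars denote quantities belonging to $\bar X_t$. Let $V_t$ and $\bar V_t$ be the bases with top block $\mathcal E_t$, and set
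$$e_t=\|V_t-\bar V_t\|_t,\qquad \hat e_t=\|D_t-\bar D_t\|,\qquad s_t=\|S_t\|.$$
Regularity bounds $\|\bar V_t\|_t$ and $\|\bar V_t^\dagger\|$. If $e_t$ is small, the same holds for $V_t$. Then $\mathcal E_t^{-1}X_t^{\rm top}=V_t^\dagger X_t$ and its inverse $X_t^\dagger V_t$ are bounded by Lemma 2.2, and $X_t$ is $\Gamma'$-regular. It therefore suffices to show by induction that $e_t+\hat e_t\le C\zeta$. Assume that $e_t+\hat e_t$ is small.

*The basis.* Proposition 2.1(a) gives
$$\mathcal E_t^{-1}F(\bar X_t)^{\rm top}=(\Lambda+\bar J_t)\,(\mathcal E_t^{-1}\bar X_t^{\rm top})\,(\bar X_t^{\rm T}\bar X_t)^{-1}.$$
For small $\zeta_0$, the matrix $F(\bar X_t)$ is $2\Gamma$-regular at time $t+1$. So $(\Lambda+\bar J_t)^{-1}$ is bounded. Since $D=-PSX^{\rm T}$, we have $\|D_t\|\le Cs_t$. Hence
$$\|J_t\|\le Cs_t,\qquad\|J_t-\bar J_t\|\le C(\hat e_t+s_te_t),$$
and $(\Lambda+J_t)^{-1}$ is bounded too. Apply (4) and (5) to both $X_t$ and $\bar X_t$. Replacing $F(\bar X_t)$ by $\bar X_{t+1}$ changes the basis by at most $C\zeta_t$ in $\|\cdot\|_{t+1}$. We obtain, for some constant $C_0\ge1$,
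$$e_{t+1}\le(1+Cs_t)e_t+C_0\hat e_t+C\zeta_t .$$

*The perturbation.* From $Z=PAP+2D$ and $P=VV^\dagger$, we get $\|Z_t-\bar Z_t\|\le C(e_t+\hat e_t)$. On matrices of fixed rank with bounded pseudoinverse, the pseudoinverse is Lipschitz with a constant independent of $n$ [13]. So every factor in (2) and (3) is bounded and Lipschitz in $Z$. Each term of (2) has two factors $W$, and $\|W_t\|\le Cs_t$. It follows that
$$\hat e_{t+1}\le C(s_t+e_t+\hat e_t)(e_t+\hat e_t)+C\zeta_t .$$

*Summation.* The quantity $u_t=e_t+C_0\hat e_t$ satisfies $u_0=0$ and
$$u_{t+1}\le(1+Cs_t+Cu_t)u_t+C\zeta_t .$$
Choose $\eta>0$ with $(1+2\eta)\rho<1$. While $Cu_t\le\eta$, the factor in parentheses is at most $(1+2\eta)(1+C^2s_t^2/\eta)$. Since $\sum_ts_t^2\le C$, we conclude that
$$u_{t+1}\le C\zeta\sum_{\tau\le t}\big((1+2\eta)\rho\big)^{T-\tau}\le C\zeta .$$
For small $\zeta_0$ this closes the induction. □

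### 3.3. Convergence from a Gaussian start

*Proof of Theorem 3.2.* Let $P_*$ be the projector onto the first $k$ coordinates.

**Step 1: it suffices to control the range.** Suppose that Lemma 2.2 applies and that
$$\|P_t-P_*\|_{\rm F}\le C\psi_t\qquad\text{for all }t.\tag{6}$$
Then $\|B_t\|$ and $\|P_tAP_t-A_k\|_{\rm F}$ are at most $C\psi_t$. Since $\psi_{t+1}\ge\kappa^{-2}\psi_t$, Lemma 2.2 shows that $y_t=\|D_t\|/\psi_t$ satisfies $y_{t+1}\le C\|D_t\|y_t+C$. As $\psi_0\ge1$ and $\sum_t\|D_t\|\le C$, the $y_t$ are bounded. The desired estimate follows from $Z_t=P_tAP_t+2D_t$ and $\operatorname{rank}D_t\le k$. For (6), we will use that a range spanned by $\binom I\Theta$ has $\|P-P_*\|_{\rm F}\le\sqrt2\|\Theta\|_{\rm F}$.

Suppose now that the theorem is false. Then there are admissible matrices $A^{(i)}$, $i=1,2,\dots$, such that
$$\mathbb P\Big\{\sup_t\|Z_t-A^{(i)}_k\|_{\rm F}/\psi_t>i\Big\}>\delta.\tag{7}$$
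Passing to a subsequence, the dimension is either constant or tends to infinity.

**Step 2: constant dimension.** We may assume that $A^{(i)}$ converges to an admissible $A$. By Theorem 3.1, for almost every $X_0$ the orbit under $A$ has $\|\Theta_T\|_{\rm F}<\eta_0$ at some time $T$. By continuity, the same holds under $A^{(i)}$ for large $i$. Lemma 3.4 and the bound $\psi_t\ge(\lambda_{k+1}/\lambda_k)^t\ge\kappa^{-2t}$ then give (6), with a constant that depends on $X_0$ but not on $i$. By dominated convergence, the probability in (7) tends to zero, a contradiction.

From now on $n\to\infty$, and we drop the index $i$. Constants are independent of $i$ and $t$, and $o(1)$ refers to $i\to\infty$.

**Step 3: grouping the leading eigenvalues.** For $j\le k$, the ratio $\lambda_j^t/\beta(t)$ starts at $(n-k)^{-1/2}$. At each step it is multiplied by a factor in $[(1-\gamma)^{-1},\kappa^2]$. Let $t_j$ be the first time at which it is at least one. Then $t_1\le\dots\le t_k$, $t_j\asymp\log n$, and
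$$\lambda_j^t/\beta_j(t)\le(1-\gamma)^{t_j-1-t}\qquad\text{for all }t\ge0.\tag{8}$$

Pass to a subsequence along which each $t_{j+1}-t_j$ is bounded or tends to infinity. Call $r$ a *cut* if $r=0$, $r=k$, or $t_{r+1}-t_r\to\infty$. For a cut with $0<r<k$,
$$\sup_t\lambda_{r+1}^t/\beta_r(t)=o(1).\tag{9}$$
Indeed, this ratio is at most $(1-\gamma)^{t_{r+1}-1-t_r}$ for $t\le t_r$, and is nonincreasing for $t\ge t_r$.

Consecutive cuts $p<r$ determine a *group* $\mathcal I=\{p+1,\dots,r\}$. Since $t_r-t_{p+1}$ is bounded, $(\lambda_{p+1}/\lambda_r)^{t_r}\le C$. Hence, for $l\in\mathcal I$ and $t\le2t_r$,
$$\lambda_l/\lambda_r=1+O(1/\log n),\qquad\lambda_l^t\asymp\lambda_r^t,\qquad\beta_l(t)\asymp\beta_r(t).\tag{10}$$

**Step 4: the random input.** Write $X_0=G/\sqrt n$, and let $G'$ be the first $k$ rows of $G$. Since $F(XO)=F(X)O$ for orthogonal $O$, we may multiply $G$ on the right by an orthogonal matrix depending only on $G'$. The rows $l>k$ remain standard Gaussian and independent of $G'$. An LQ factorization, followed by a singular value decomposition in each group, arranges that:

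- $G'$ is block lower triangular with respect to the groups;
- for each group $\mathcal I=\{p+1,\dots,r\}$, the matrix $\operatorname{diag}(\lambda_l^{t_r})_{l\in\mathcal I}\,G_{\mathcal{II}}$ has orthogonal columns.

By the strong law of large numbers, there is $\Gamma_0=\Gamma_0(k,\delta)$ such that the following holds with probability at least $1-\delta/2$. The singular values of $G'$ lie in $[1/\Gamma_0,\Gamma_0]$, and
$$m/\Gamma_0\le\sum_{l=k+1}^{k+m}G_{lj}^2\le\Gamma_0m\qquad(j\le k,\ 1\le m\le n-k).$$
Summation by parts then gives
$$\sum_{l>k}\lambda_l^{2t}G_{lj}^2\asymp\beta(t)^2\qquad\text{for all }t.\tag{11}$$
So we may use $g_l=\|G_{l,:}\|$, $l>k$, in the weights. With probability $1-o(1)$, we also have $g_l\le\log n$ for all $l$, and the singular values of $X_0$ lie in $[1/2,2]$.

For a cut $r$, let $X^{(r)}_t$ be the orbit of the first $r$ columns of $X_0$, iterated on their own. Let $x_j(t)$ be the orbit of the single column $j$. For a group $\{p+1,\dots,r\}$, define
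$$\bar X_t=\big[X^{(p)}_t,\ x_{p+1}(t),\dots,x_r(t)\big].$$
Call its first $p$ columns *old* and the others *new*.

Let $x=x_j(t)$ be a new column and $y$ any other column of $\bar X_t$. Changing the sign of $G_{lj}$, $l>k$, changes the sign of the entry $x_l$ and nothing else in $\bar X_t$. Condition on everything except these signs. Hoeffding's inequality shows that
$$\Big|\sum_{l>k}\lambda_l^qx_ly_l\Big|\le\log n\,\Big(\sum_{l>k}\lambda_l^{2q}x_l^2y_l^2\Big)^{1/2}\tag{12}$$
fails with probability at most $2e^{-(\log n)^2/2}$. Thus, with probability $1-o(1)$, (12) holds for all groups, all such pairs, $q\in\{0,1\}$ and $t\le2t_r$.

We work on the intersection of these events, whose probability is at least $1-\delta/2-o(1)$.

**Claim.** *For each cut $r>0$ and all large $i$, the matrix $X^{(r)}_t$ is $C$-regular at every time $t\ge0$.*

Steps 5 to 7 prove the claim for $r$, assuming it for the preceding cut $p$. Nothing is assumed when $p=0$. The weights are those of width $r$, so $w_r(t)=\lambda_r^t/\beta_r(t)$.

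**Step 5: the new columns.** Fix $j\in\mathcal I$, and let $G_j$ be column $j$ of $G$. For a single column with Rayleigh quotient $h$, iteration (1) reads
$$x_+=(A+d)x/\|x\|^2,\qquad d=\tfrac12(\|x\|^2-h)\ge-h/2 .$$
Therefore
$$x_j(t)=\alpha_t\,\pi_t(A)A^tG_j,\qquad\pi_t(\lambda)=\prod_{s<t}(1+d_s/\lambda),\qquad\alpha_t>0 .$$
By Lemma 2.2, $\sum_s|d_s|\le C$. So $\pi_t$ and its derivative are bounded on $[1/\kappa,\kappa]$. The first $p$ entries of $G_j$ vanish, which gives $h_s\le\lambda_{p+1}$ and $1+d_s/\lambda_{p+1}\ge\frac12$. By (10),
$$\pi_t(\lambda_{p+1})\asymp1,\qquad\pi_t(\lambda_l)=\pi_t(\lambda_{p+1})\big(1+O(1/\log n)\big)\quad(l\in\mathcal I).\tag{13}$$

We next show that $\|\pi_t(A)A^tG_j\|\asymp\|A^tG_j\|$. Only the lower bound needs proof. Put $z_s=\pi_s(A)A^tG_j$. This is a multiple of $A^{t-s}x_j(s)$, and $z_{s+1}=z_s+d_sA^{-1}z_s$.

By the Cauchy-Schwarz inequality, $\|A^{m+1}x\|/\|A^mx\|$ is nondecreasing in $m\ge0$ and is at least the Rayleigh quotient of $x$. Hence $\|A^{-1}z_s\|\le\|z_s\|/h_s$ for $s<t$. So $\|z_{s+1}\|\ge(1-|d_s|/h_s)\|z_s\|$ if $d_s<0$, and $\|z_{s+1}\|\ge\|z_s\|$ otherwise. These factors are at least $\frac12$ and their defects have a bounded sum, so their product is at least $1/C$.

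For $t\le2t_r$, (10) and (11) give $\|A^tG_j\|\asymp\beta_r(t)$. Since $\|x_j(t)\|\asymp1$, we obtain $\alpha_t\asymp1/\beta_r(t)$. Thus
$$|(x_j(t))_l|\le Cg_l\lambda_l^t/\beta_r(t),\tag{14}$$
and these entries vanish for $l\le p$. The weights of width $p$ are at most those of width $r$. Together with (10) and the induction hypothesis, this gives $\|\bar X_t\|_t\le C$.

The matrix $\mathcal E_t^{-1}\bar X_t^{\rm top}$ is bounded and block lower triangular. Its old diagonal block has a bounded inverse by induction. By (10) and (13), its new diagonal block is $G_{\mathcal{II}}+o(1)$, multiplied on both sides by diagonal matrices that are bounded with bounded inverses. Hence $\sigma_{\min}(\mathcal E_t^{-1}\bar X_t^{\rm top})\ge1/C$ for $t\le2t_r$.

**Step 6: the columns interact weakly.** Let $T=t_r+L$, where the integer $L$ is fixed in Step 7. For large $i$, we have $T\le2t_r$. The terms $o(1)$ may now depend on $L$, but the constants $C$ do not.

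Let $x$ be a new column and $y$ another column of $\bar X_t$. We show that, uniformly for $t\le T$,
$$|y^{\rm T}A^qx|\le o(1)\,w_r(t)^{1/2},\qquad q\in\{0,1\}.\tag{15}$$
Rows $l\le p$ contribute nothing. The other rows fall into three cases.

- *Rows $p<l\le k$ with $y$ old, or rows $r<l\le k$ with $y$ new.* Here $|y_l|=o(1)$ by (9), and $|x_l|\le Cw_r(t)$ by (10) and (14).

- *Rows $l\in\mathcal I$ with $y$ new.* Let $x=x_j(t)$ and $y=x_{j'}(t)$. By (10) and (13),
$$\lambda_l^qx_ly_l=\xi\,(\lambda_l/\lambda_r)^{2t_r}G_{lj}G_{lj'}\Big(1+O\Big(\frac{1+|t-t_r|}{\log n}\Big)\Big),$$
where $\xi$ does not depend on $l$ and $|\xi|\le Cw_r(t)^2$. The leading terms sum to zero by the orthogonality arranged in Step 4. By (8), $w_r(t)|t-t_r|\le C+L$. So the total is at most $o(1)w_r(t)$.

- *Rows $l>k$.* By (12) and (14), the total is at most $C(\log n)^2(1-\gamma)^tw_r(t)$. By (8), $(1-\gamma)^tw_r(t)^{1/2}\le(1-\gamma)^{(t_r-1)/2}$, which is at most a fixed negative power of $n$.

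Since $w_r(t)\le1$, this proves (15).

Put $\mathcal G_q=\bar X_t^{\rm T}A^q\bar X_t$. By (15), these matrices are within $o(1)w_r(t)^{1/2}$ of their block diagonal parts, with one block for the old columns and one for each new column. Lemma 2.2, applied to each block, gives $\sigma_{\min}(\bar X_t)\ge1/C$. So $\bar X_t$ is $C$-regular at time $t$ for all $t\le T$. Moreover,
$$F(\bar X_t)=\tfrac12\bar X_t+A\bar X_t\mathcal G_0^{-1}-\tfrac12\bar X_t\mathcal G_0^{-1}\mathcal G_1\mathcal G_0^{-1}.$$
Replacing $\mathcal G_0$ and $\mathcal G_1$ by their block diagonal parts turns the right side into exactly $\bar X_{t+1}$. With $\rho=\sqrt{1-\gamma}$, (8) therefore yields
$$\|F(\bar X_t)-\bar X_{t+1}\|_{t+1}\le o(1)\,w_r(t)^{1/2}\le o(1)\,\rho^{T-t}.$$

**Step 7: completing the induction.** We have $\bar X_0=X_0^{(r)}$. For large $i$, Lemma 3.5 shows that $X^{(r)}_t$ is $\Gamma'$-regular for $t\le T$, with $\Gamma'$ independent of $L$.

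For $t\ge t_r$ we have $\mathcal E_t=I$, and $w_l(t)=g_l(\lambda_l/\lambda_r)^t$ for $l>r$. So the range of $X_T^{(r)}$ is spanned by a matrix $\binom I{\Theta_T}$ whose rows $l>r$ have norms at most $Cw_l(T)$. By (9) and (11),
$$\|\Theta_T\|_{\rm F}\le o(1)+C\beta(T)/\lambda_r^T\le o(1)+C(1-\gamma)^L .$$
Fix $L$ so that the last term is below $\eta_0/2$. Lemma 3.4 now bounds row $l$ by $Cw_l(t)$ for all $t\ge T$. Together with Lemma 2.2, this gives regularity for $t\ge T$ and proves the claim.

Finally, take $r=k$. For $t\ge t_k$, the claim and (11) give $\|\Theta_t\|_{\rm F}\le C\beta(t)/\lambda_k^t=C\psi_t$. For $t<t_k$ we have $\psi_t>1$. Thus (6) holds, with a constant independent of $i$, with probability at least $1-\delta/2-o(1)$. By Step 1, this contradicts (7). □

### 3.4. An explicit convergence region

*Proof of Theorem 3.3.* Write $a=\lambda_k$, $b=\lambda_{k+1}$ and $\omega=5a$. By interlacing, $\lambda_{k+j}\le\nu_j\le\lambda_j$. For $\nu_1<\mu\le a$, define
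$$\Phi_\mu=\sum_{j=1}^{n-k}\log\frac{\mu-\lambda_{k+j}}{\mu-\nu_j},\qquad \hat H_\mu=H+B^{\rm T}(\mu-N)^{-1}B .$$
By Proposition 2.1(d), neither $\nu_1=\nu(X)$ nor $\Phi_\mu$ increases along an orbit. Pairing $\nu_j$ with $\lambda_j$ for $k<j\le n-k$ leaves at most $k$ terms, so
$$0\le\Phi_\mu\le k\log\frac{\mu}{\mu-\nu_1}.\tag{16}$$
The matrix $A-\mu$ has at most $n-k$ negative eigenvalues, and $N-\mu\prec0$. Hence the Schur complement $\hat H_\mu-\mu$ is positive semidefinite.

Call step $t$ *long* if $\|S_t\|^2>\omega$, and *short* otherwise.

**Step 1: there are few long steps.** Take $\mu=a$, and write $\Phi=\Phi_a$ and $m=\sigma_{\min}(X)^2$. Proposition 2.1(d) gives
$$e^{\Phi-\Phi_+}=\frac{\det(a-N+K(M+a)K^{\rm T})}{\det(a-N)\det(I+KK^{\rm T})}\ge\frac{\det T_1}{\det T_0},$$
where
$$T_0=E^2+B^{\rm T}B,\qquad T_1=E^2+a(\hat H_a-H).$$
Here $T_1\succeq T_0$, because $a(a-N)^{-1}\succeq I$. Also
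$$T_1\succeq E^2+a^2-aH\succeq2aE-aH=aM .$$
By Proposition 2.1(a), $m_+=\min_vv^{\rm T}T_0v/v^{\rm T}Mv$. So all eigenvalues of the pencil $(T_1,T_0)$ are at least one, and the largest is at least $a/m_+$. Therefore
$$\max\{1,a/m_+\}\le e^{\Phi-\Phi_+}.\tag{17}$$

Let $u_t=\max\{\|S_t\|^2,\omega\}$. For $t\ge1$, (2) gives $-a\preceq\Delta_t\preceq u:=u_{t-1}$. Since $A\succ0$ and $N\preceq a$, we also have $B^{\rm T}B\preceq aH=a(M-\Delta)$. At time $t$, using $\Delta\preceq M$,
$$\tfrac14\Delta^2+B^{\rm T}B\preceq\tfrac14(u-5a)\Delta+aM+\tfrac14ua\preceq\tfrac14u(M+a).$$
Proposition 2.1(a) and (17) yield $\|S_t\|^2\le\frac12u_{t-1}e^{\Phi_{t-1}-\Phi_t}$. So $u_te^{\Phi_t}$ never increases, and it is at least halved at each long step $t\ge1$. It is always at least $\omega$. By (16), the number of long steps is at most
$$1+\log_2(u_0/\omega)+k\log_2(1/\theta).$$

**Step 2: short steps reduce $\nu_1$.** In a short step, parts (c) and (d) of Proposition 2.1 give $\nu_j^+\le\lambda_j(N')$, where
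$$N'=N-B(H+\omega)^{-1}B^{\rm T},\qquad(N'+\omega)^{-1}=Q_\perp^{\rm T}(A+\omega)^{-1}Q_\perp .$$
No eigenvalue of $A$ lies in $(b,a)$, so $(A-a)(A-b)(A+\omega)^{-1}\succeq0$. Compressing this inequality with $Q_\perp$ gives
$$(a+\omega)(b+\omega)(N'+\omega)^{-1}\succeq a+b+\omega-\nu_1 .$$
Hence $\nu_1^++\omega\le(a+\omega)(b+\omega)/(a+b+\omega-\nu_1)$. This rearranges to an estimate of the form used for preconditioned eigensolvers in [8]:
$$\frac{\nu_1^+-b}{a-\nu_1^+}\le\frac{b+\omega}{a+\omega}\cdot\frac{\nu_1-b}{a-\nu_1}=\Big(1-\frac\gamma6\Big)\frac{\nu_1-b}{a-\nu_1}.$$
The ratio is initially at most $1/\theta$. After $\lceil6\gamma^{-1}\log(3/\theta)\rceil$ short steps, $\nu_1\le b+(a-b)/4$. From then on take $\mu=(a+b)/2$. By (16), $\Phi_\mu\le k\log(4/\gamma)$.

**Step 3: short steps reduce $\Phi_\mu$.** Let $\hat h_1\ge\dots\ge\hat h_k$ be the eigenvalues of $\hat H_\mu$. Interlacing, applied to $(\hat H_\mu-\mu)^{-1}=Q^{\rm T}(A-\mu)^{-1}Q\succ0$, gives $\hat h_j\ge\lambda_j$. The identity $\det(A-\mu)=\det(N-\mu)\det(\hat H_\mu-\mu)$ gives
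$$\Phi_\mu=\sum_{j\le k}\log\frac{\hat h_j-\mu}{\lambda_j-\mu}.$$
In a short step,
$$\Phi_\mu-\Phi_\mu^+\ge\log\frac{\det(\mu-N')}{\det(\mu-N)}=\log\frac{\det(\hat H_\mu+\omega)}{\det(H+\omega)}\ge\sum_{j\le k}\log\frac{\hat h_j+\omega}{\lambda_j+\omega}\ge\frac\gamma{12}\Phi_\mu .$$
The last inequality uses $\log(1+\xi x)\ge\xi\log(1+x)$ for $x\ge0$, with $\xi=(\lambda_j-\mu)/(\lambda_j+\omega)\in[\gamma/12,1]$. Finally,
$$\sum_{j\le k}\lambda_j-\operatorname{tr}H=\sum_j(\nu_j-\lambda_{k+j})\le a\,\Phi_\mu .$$
So $\lceil12\gamma^{-1}\log(k\epsilon^{-1}\log(4/\gamma))\rceil$ further short steps suffice. Adding the three counts and using $\sqrt3\log(4/\gamma)\le3/\gamma$ gives the stated bound.

In particular, the trace tends to its maximum along every orbit that meets $\Omega$. By Theorem 3.1, such an orbit converges to a global minimizer. Conversely, $\Omega$ is open and contains all minimizers, since $\nu=b$ at each of them. □

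### 3.5. Discussion of the results

The term $\frac12\log n$ in the iteration count is necessary. Take $A$ diagonal with $\lambda_{k+1}=\dots=\lambda_n$. By parts (a) and (c) of Proposition 2.1, at each step $t\ge1$ the norm of row $k$ is multiplied by at most $(\lambda_k+\|D_t\|)/\lambda_n$. By Lemma 2.2, with probability at least $1-\delta$ this row has norm at most $Cn^{-1/2}(\lambda_k/\lambda_{k+1})^t\le C/\psi_t$ for all $t$. The error therefore exceeds $\lambda_k/2$ until $\psi_t$ falls below a constant.

The region $\Omega$ contains every $X$ with $\|A-XX^{\rm T}\|<\lambda_k$. This threshold cannot be increased. The saddle point formed from eigenpairs $1,\dots,k-1,k+1$ is a fixed point of $F$ and has $\|A-XX^{\rm T}\|=\lambda_k$.

Theorems 3.2 and 3.3 have different strengths. The first covers the whole orbit from a random start, but its constant comes from a compactness argument and depends on $\kappa$. The second is explicit and does not involve the condition number, but it applies only after the orbit has entered $\Omega$.

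## 4. Concluding Remarks

For positive definite matrices, the unit-step GN method reaches a global minimizer from almost every start, with no step size rule or rank correction. Under the spectral assumptions of Theorem 3.2, a Gaussian start also gives the error bound of subspace iteration, uniformly in the dimension. These results answer the question raised in [11, Section 5.5] in this setting.

We have not determined how the constant in Theorem 3.2 grows with $k$, $\kappa$, $1/\gamma$ and $1/\delta$. Singular and indefinite matrices are covered only after a shift. It would be useful to have an explicit constant, and an analysis that works without the shift.
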